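# Implementation by Forward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents have commonly known strict ordinal preferences over finitely many alternatives, and a designer uses finite game forms without lotteries or transfers. We first model forward induction by Guarino's Iterative Conditional B-Dominance (ICBD). With at least two agents and six alternatives, we construct an efficient rule on the unrestricted domain that ICBD implements, but that no deterministic extensive game form, finite or infinite, implements in pure-strategy subgame perfect equilibrium. We then characterize the efficient rules implementable by iterated admissibility (sophisticated voting) in two settings. *(i)* With two agents, on any domain, they are the rules that satisfy clone independence and an intersection property. *(ii)* With two or more agents and an alternative that everybody always ranks last, they are the clone independent rules. Finally, on the unrestricted domain with at least two agents and six alternatives, ICBD implements strictly more efficient rules than perfect-information trees, and strictly fewer than iterated admissibility.

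> *"O my lord, give her the living child [...]"*
> (1 Kings 3:26)

## 1. Introduction

### 1.1 Motivation & Results

Guarino (2023) gives forward induction a purely ordinal formulation, Iterative Conditional B-Dominance. In perfect-information games without relevant ties it yields the backward induction outcome, as does its cardinal counterpart (Battigalli, 1997). Guarino relates the procedure to sophisticated voting, and he asks which properties of observed choices could tell forward and backward induction apart.

Within a fixed game the two are known to differ, since forward induction can discard subgame perfect equilibria. But consider an observer who does not see the game, and who records only how the outcome varies with the agents' rankings. What she records is a social choice rule, and the question becomes:

> *which rules can forward induction generate, and could backward induction, in some other game, have generated them too?*

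We work with strict preferences, complete information, and finite deterministic game forms. We obtain four results.

- **Forward induction is not bounded by subgame perfection** (Theorem 1). With at least two agents and six alternatives, there is a game form in which ICBD selects a unique efficient outcome at *every* profile, and whose rule no deterministic extensive game form implements in pure-strategy subgame perfect equilibrium. The forward induction outcome does not depend on risk attitudes.
- **A characterization for ICBD on anchored domains** (Theorem 2). Suppose two agents rank six alternatives in a specific fixed pattern, and a designated one of the six is always the second agent's favourite. For rules choosing between two designated alternatives, clone independence is then necessary and sufficient. On some such domains with $2^r$ profiles, ICBD implements all $2^{2^r}$ of these rules, and pure-strategy subgame perfection implements only the two constant ones.
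- **A characterization for sophisticated voting** (Theorem 3). Iterated admissibility is the strategic-form expression of forward induction. We characterize the efficient rules that it implements for two agents on any domain, and for any number of agents when one alternative is always everybody's worst.
- **A strict hierarchy** (Theorem 4). On the unrestricted domain with at least two agents and six alternatives, perfect-information trees, ICBD, and iterated admissibility implement strictly increasing classes of efficient rules.

The main difficulty in Theorem 1 is the unrestricted domain. A game in which forward induction matters at one profile typically becomes a coordination problem at others. We overcome this with perfect-information subgames that preserve the forward induction argument where it works, and make one player's simultaneous move irrelevant elsewhere.

### 1.2 Related Literature

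Subgame perfect implementation is studied by Moore and Repullo (1988) and Abreu and Sen (1990). Lemma 3.1 is a special case of their necessity argument. What is new is that forward induction escapes it. Müller (2016) uses forward induction for virtual implementation, with lotteries and incomplete information. The outside-option argument goes back to Kohlberg and Mertens (1986).

Sophisticated voting is due to Farquharson (1969) and Moulin (1979). Herrero and Srivastava (1992) treat the subclass of perfect-information trees, and Abreu and Matsushima (1994) obtain permissive results using lotteries and fines. Gurvich (2017, Section 2.5) reports a three-voter dominance-solvable scheme that settles certain conflicts *against* the wishes of the third voter. That example anticipates the reversal exploited in Lemma 4.1.

Our clone condition is a relative of those in Tideman (1987) and Laffond, Lainé and Laslier (1996). Two-profile conditions of this kind appear for agendas in Srivastava and Trick (1996) and Horan (2013). The intersection property is familiar from two-person Nash implementation (Moore and Repullo, 1990; Dutta and Sen, 1991).

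The proofs borrow from algebra the representation of finite distributive lattices (Birkhoff, 1937), interpolation from pairs (Baker and Pixley, 1975), and the use of congruences and iterated polynomial maps (Hobby and McKenzie, 1988).

### 1.3 Synopsis

Section 2 sets up the framework. Section 3 compares ICBD with subgame perfection, Section 4 treats iterated admissibility, and Section 5 compares the two elimination procedures. Section 6 gives applications and Section 7 discusses the scope of the results. Proofs not given in the text are in Appendix A.

## 2. Game-Theoretical Framework

### 2.1 Rules & Game Forms

There are $n\ge2$ agents. Agent 1 is Ann and agent 2 is Bob. A *profile* $P$ gives each agent $i$ a linear order $\succ_i^P$ on a finite set $K$ of alternatives. We drop the superscript when it is clear.

A *domain* $\mathcal D$ is a nonempty set of profiles, and the *unrestricted domain* contains all profiles. A *rule* is a map $f:\mathcal D\to K$. An alternative is *efficient* at $P$ if no other alternative is preferred to it by all agents. A rule is efficient if all its values are.

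Unless stated otherwise, a *game form* is a finite extensive form with perfect recall and no chance moves, whose plays are labelled by alternatives. Simultaneous moves are represented by information sets. For the elimination procedures, strategies are plans of action. We write $S=\prod_iS_i$ for the strategy profiles and $g:S\to K$ for the outcome function. Given $R=\prod_iR_i\subseteq S$ and an information set $h$ of agent $i$, the sets $R_i(h)$ and $R_{-i}(h)$ consist of the elements of $R_i$ and $R_{-i}$ that allow $h$.

**Notation (Choices).** In the game form $\Gamma\vee_i\Gamma'$, agent $i$ publicly chooses whether $\Gamma$ or $\Gamma'$ is played. We abbreviate
$$\vee:=\vee_1\quad(\text{Ann chooses}),\qquad \wedge:=\vee_2\quad(\text{Bob chooses}).$$
At a given profile, $x\vee_i y$ also denotes the alternative that $i$ prefers out of $x$ and $y$. A *tree* is a game form built from alternatives by these operations. Every finite perfect-information game form has the same backward induction outcomes as some tree.

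### 2.2 Solution Concepts

A strategy $s_i\in R_i$ is *conditionally B-dominated* in $R$ if $i$ has an information set $h$, with $s_i\in R_i(h)$ and $R_{-i}(h)\ne\emptyset$, such that on every nonempty $Q\subseteq R_{-i}(h)$ some member of $R_i(h)$ weakly dominates $s_i$. Beliefs may be correlated, so $Q$ need not be a product.

**ICBD** starts from $R^0=S$ and obtains $R^{k+1}$ by deleting all strategies that are conditionally B-dominated in $R^k$. **Iterated admissibility** instead deletes, at each round, all strategies that are weakly dominated by a remaining pure strategy.

**Definition 2.1 (Implementation).** A rule $f$ is *FI-implementable* if there is a game form in which, at every $P\in\mathcal D$, the set of outcomes surviving ICBD is $\{f(P)\}$. It is *IA-implementable* if the same holds for iterated admissibility. It is *SPE-implementable* if the same holds for the pure-strategy subgame perfect equilibria of some deterministic extensive game form, which may be infinite.

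Our constructions for ICBD use only the simplest deletions. A *strict deletion* removes strategies $s_i\in R_i(h)$ that are strictly dominated on a nonempty $R_{-i}(h)$ by a pure strategy in $R_i(h)$. A game form is *strictly solved at $P$ with outcome $x$* if some sequence of strict deletions leaves only the outcome $x$. It is *determinate* if it is strictly solved at every profile, and we then write $\Gamma(P)$ for its outcome.

**Lemma 2.1 (Relation between the Concepts).** *Fix a game form and a profile.*

1. *If the form is strictly solved with outcome $x$, then ICBD leaves only $x$. So does Strong Rationalizability, for all Bernoulli utilities representing the profile.*
2. *If ICBD leaves only $x$, so does iterated admissibility.*

**Lemma 2.2 (Composition).**

1. *To show that a form is strictly solved at $P$, one may first replace subgames that are strictly solved at $P$ by their outcomes. The same holds for solvability by iterated admissibility. In particular, trees are determinate.*
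2. *From copies of any form $\Gamma$ and from alternatives, the operations $\vee_i$ build a form $\Pi(\Gamma)$ with the following property. If $\Gamma$ is solved at $P$ with outcome $x$, in either sense, then $\Pi(\Gamma)$ is solved in the same sense with an efficient outcome $\Pi_P(x)$. Moreover $\Pi_P(x)=x$ when $x$ is efficient.*

### 2.3 Two Necessary Conditions

**Definition 2.2 (Clone Independence).** A *clone partition* for $(P,P')$ is a partition of $K$ such that

- every block is an interval in every ranking of $P$ and of $P'$, and
- each agent orders the blocks in the same way at $P$ and at $P'$.

A rule is *clone independent* if, for all $P,P'\in\mathcal D$, the alternatives $f(P)$ and $f(P')$ lie in the same block of every such partition.

**Definition 2.3 (Intersection Property).** Let $n=2$. A rule has the *intersection property* if for all $P,P'\in\mathcal D$ there is $w\in K$ with $f(P)\succeq_2^Pw$ and $f(P')\succeq_1^{P'}w$.

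**Proposition 1.** *Every IA-implementable rule, and hence every FI-implementable rule, is clone independent. If $n=2$, it also has the intersection property.*

## 3. Forward Induction & Subgame Perfection

### 3.1 An Observable Implication of Subgame Perfection

Suppose that every agent ranks some alternative first or second, and yet it is not chosen. Under subgame perfection, lowering that alternative cannot change the outcome. More generally:

**Lemma 3.1 (Unchosen Compromises).** *Let $B\subseteq K$ and $P,P'\in\mathcal D$ satisfy:*

- *(a) each agent ranks $K\setminus B$ in the same way at $P$ and at $P'$;*
- *(b) for each $i$ and each $x\notin B$, either $x$ is $i$'s favourite at $P$, or $i$ prefers every element of $B$ to $x$ at $P'$.*

*If $f$ is SPE-implementable and $f(P')\notin B$, then $f(P)=f(P')$.*

**Example 1 (An Outside Option).** Let $P^*$ be the profile
$$\text{Ann: } b\succ a\succ o\succ v\succ c\succ z,\qquad \text{Bob: } v\succ b\succ z\succ a\succ c\succ o. \tag{3.1}$$
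Let $P^\circ$ differ only in that Ann swaps $a$ and $b$. Ann chooses Out, which yields $o$, or In. After In, she picks a row of the following table while Bob picks a column.

| | Left | Right |
|---|---|---|
| **Up** | $a$ | $c$ |
| **Down** | $((a\vee b)\wedge z)\vee v$ | $v$ |

At $P^*$ the tree in the lower left cell yields $b$. Down then strictly dominates Up, Bob plays Right, and Ann stays out. The outcome is $o$.

At $P^\circ$ the tree yields $v$, so Down is strictly worse than Out. Bob infers Up from Ann's entry and plays Left. Ann enters, and the outcome is $a$.

Call this form $\Gamma$. Then $(\Gamma\wedge c)\vee v$ yields $v$ at $P^*$ and $a$ at $P^\circ$. By Lemma 3.1 with $B=\{b\}$, no SPE-implementable rule does this. ⋄

### 3.2 The Unrestricted Domain

Example 1 is not determinate, since at other profiles it contains an unresolved coordination game. The next result removes this defect, and allows any determinate form in the place of $b$.

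**Proposition 2 (A Determinate Test).** *Let $K$ contain distinct alternatives $a,c,o,v,z$. For every determinate form $W$ there is a determinate form $\mathsf T(W)$ with the following property. If at $P$ Ann and Bob rank these five alternatives as in (3.1), and $v$ is Bob's favourite in $K$, then*
$$\mathsf T(W)(P)=\begin{cases}v&\text{if }W(P)\succ_1a\text{ and }W(P)\succ_2z,\\ a&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $n\ge2$ and $|K|\ge6$. There is an efficient rule on the unrestricted domain that is FI-implementable, by a determinate game form, but is not SPE-implementable.*

### 3.3 Anchored Domains

A domain is *anchored* if, at each of its profiles, Ann and Bob rank $a,b,c,o,v,z$ as in (3.1) and $v$ is Bob's favourite in $K$. Subject to this, the other alternatives may be placed anywhere. The other agents are unrestricted.

**Theorem 2.** *Let $\mathcal D$ be anchored.*

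1. *Suppose that $f(P)\succeq_1^Pv$ and $f(P)\succeq_2^Pc$ for all $P\in\mathcal D$, and that $f(P)=f(P')$ whenever some clone partition for $(P,P')$ separates $a$ from $v$. Then $f$ is FI-implementable by a determinate form.*
2. *For rules with values in $\{a,v\}$, FI-implementability, IA-implementability and clone independence are equivalent.*

The last hypothesis of part 1 holds automatically if, at every profile in $\mathcal D$, the only intervals common to all agents are the singletons and $K$.

## 4. Sophisticated Voting

Under iterated admissibility, one $2\times2$ game can reverse a selection between two rules.

**Lemma 4.1 (The Switch).** *Let $i\ne j$ be agents and let $w\in K$. Let $U,V,X$ be IA-implementable rules with $X(P)\in\{U(P),V(P)\}$ for every $P\in\mathcal D$. Then the following rule is IA-implementable:*
$$G(P)=\begin{cases}U(P)\vee_i\big(V(P)\vee_jw\big)&\text{if }X(P)=U(P),\\ V(P)\vee_j\big(U(P)\vee_iw\big)&\text{if }X(P)=V(P).\end{cases}$$

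In the two settings below, switches and binary choices generate every efficient rule that can be implemented at all.

**Theorem 3.** *Let $f$ be an efficient rule on an arbitrary domain $\mathcal D$.*

1. *If $n=2$, then $f$ is IA-implementable if and only if it is clone independent and has the intersection property.*
2. *If $n\ge2$ and some alternative $d$ is ranked last by every agent at every profile in $\mathcal D$, then $f$ is IA-implementable if and only if it is clone independent.*

The idea is that the efficient implementable rules form a distributive lattice. They are therefore described by implications of the form "if Ann gets at least $e$ at $P$, then she gets at least $e'$ at $P'$". Two-way implications come from clone partitions. A one-way implication with no intermediate step is either trivial or supplies three rules to which Lemma 4.1 applies.

## 5. Relation between the Procedures

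ICBD has an observable implication that iterated admissibility lacks.

**Proposition 3.** *Let $f$ be FI-implementable, let $i$ be an agent, and let $v\ne d$ be alternatives. Suppose that $P,P'\in\mathcal D$ satisfy:*

- *at $P$, all agents rank $d$ last, all agents other than $i$ rank $v$ next to last, and $f(P)=v$;*
- *at $P'$, agent $i$ ranks $v$ first, and all other agents prefer $v$ to $d$.*

*Then $f(P')=v$.*

**Theorem 4.** *Let $n\ge2$ and $|K|\ge6$. Among efficient rules on the unrestricted domain,*
$$\{\text{rules of trees}\}\subsetneq\{\text{FI-implementable rules}\}\subsetneq\{\text{IA-implementable rules}\}.$$

## 6. Applications

### 6.1 On the Size of the Gap

Let $n=2$ and add alternatives $b_1,\dots,b_r$ to those in (3.1). Bob ranks them between $b$ and $z$. For each $J\subseteq\{1,\dots,r\}$, fix a profile $P_J$ at which Ann ranks $b_j$ between $b$ and $a$ if $j\in J$, and between $a$ and $o$ otherwise.

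**Corollary 1.** *On these $2^r$ profiles, every rule with values in $\{a,v\}$ is FI-implementable. Only the two constant ones are SPE-implementable.*

*Proof.* Two distinct profiles disagree on Ann's ranking of $a$ and some $b_j$, so every clone partition puts these in one block. That block contains $z$ by Bob's ranking, and then $v$ by Ann's. Theorem 2 gives the first claim. For the second, apply Lemma 3.1 with $P'=P_{\{1,\dots,r\}}$ and $B=\{b,b_1,\dots,b_r\}$. ∎

### 6.2 On King Solomon's Dilemma

In the four-outcome version (Moore, 1992), the child goes to woman 1 ($a$), goes to woman 2 ($b$), or is cut in two ($c$), or else all are put to death ($d$).

| True mother | Woman 1 | Woman 2 | Desired outcome |
|---|---|---|---|
| 1 | $a\succ b\succ c\succ d$ | $b\succ c\succ a\succ d$ | $a$ |
| 2 | $a\succ c\succ b\succ d$ | $b\succ a\succ c\succ d$ | $b$ |

The solutions of Glazer and Ma (1989) and Perry and Reny (1999) use money. Without money, Proposition 3 shows that the rule is not FI-implementable, while Theorem 3 shows that it is IA-implementable.

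Here is an explicit mechanism. The tree $X=(b\vee c)\vee(a\wedge c)$ always gives the child to the *wrong* woman. Let each woman simultaneously decide whether to renounce the child. If exactly one does, the other receives it. If neither does, the outcome is $d$. If both do, $X$ is played. This is the switch of Lemma 4.1 with $U=a$, $V=b$, $i=2$, $j=1$ and $w=d$. It gives the child to the true mother.

## 7. Discussion

### 7.1 On Revealed Forward Induction

Lemma 3.1 is a test that requires no knowledge of the game being played. Theorem 1 shows that forward induction can fail this test while predicting a single outcome at every profile. Our observer varies preferences, whereas the joint choice functions discussed by Guarino (2023, Section 7.3.2) vary what is feasible. We do not axiomatize those functions.

### 7.2 On the Scope of the Results

The negative half of Theorem 1 concerns pure-strategy subgame perfection, as in the implementation literature cited above. We make no claim about mixed equilibria, sequential equilibrium, or backward rationalizability. Lemma 3.1 relies on Bob already having his favourite alternative, so it does not conflict with the permissive results for economic environments.

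We do not characterize FI-implementability on the unrestricted domain. Nor do we characterize IA-implementability in general for inefficient rules, or for three or more agents without a common worst alternative. Our general game forms are very large, and we do not claim that six alternatives is the minimum in Theorem 1.

## Appendix A. Proofs

### A.1 Proofs of Section 2

Say that $t_i$ *matches* $s_i$ on $R$ if $g(t_i,s_{-i})\succeq_ig(s_i,s_{-i})$ for all $s_{-i}\in R_{-i}$. A *fold* deletes one strategy that is matched by another remaining strategy. The next lemma is known (Marx and Swinkels, 1997; Gurvich, 2017), and we include its short proof.

**Lemma A.1.** *Consider a finite strategic form whose outcomes are linearly ordered by every agent. All maximal sequences of folds end in the same form, up to renaming strategies. Iterated admissibility leaves only $x$ if and only if some sequence of folds leaves only $x$. In that case $x$ is the outcome of a pure Nash equilibrium.*

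*Proof.* We use induction on the number of strategies. Suppose two sequences begin by deleting different strategies $s$ and $t$.

If $s$ and $t$ belong to the same agent and match each other, they always give the same outcome. The two reduced forms then coincide up to renaming. Otherwise, by transitivity of matching, each can still be folded after the other. The two reduced forms then have a common reduction. In both cases the induction hypothesis gives the first claim.

Iterated admissibility is a sequence of folds. After it ends, only duplicates can be folded, and this does not change the set of outcomes. The second claim follows. Finally, every deleted strategy is matched on the final form by a surviving one, so a final single cell is a Nash equilibrium. ∎

**Lemma A.2.** *Let $(R^k)$ be the ICBD sequence. Every $s_i\in S_i$ is matched on $R^k$ by a member of $R_i^{k+1}$.*

*Proof.* By induction, every strategy of $i$ is matched on $R^k$ by a member of $R_i^k$. This is trivial for $k=0$.

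Let $s_i\in R^k_i\setminus R_i^{k+1}$. At some $h$, it is weakly dominated on $R^k_{-i}(h)$ by some $t_i\in R_i^k(h)$. Consider the plan that follows $t_i$ from $h$ onwards and $s_i$ elsewhere. By perfect recall, it gives the outcomes of $t_i$ against $S_{-i}(h)$, and those of $s_i$ otherwise. So it weakly dominates $s_i$ on $R^k$, and so does any member of $R_i^k$ that matches it.

Thus every member of $R_i^k$ that is maximal for weak dominance belongs to $R_i^{k+1}$. The claim follows. ∎

**Proof of Lemma 2.1.** *Part 1.* Fix Bernoulli utilities. Conditional dominance deletes $s_i\in R_i(h)$ when a mixture over $R_i(h)$ strictly dominates it on a nonempty $R_{-i}(h)$. We use two published results on finite games with perfect recall.

- Deleting all such strategies at every round yields Strong Rationalizability (Shimoji and Watson, 1998).
- All deletion orders that continue until no deletion is possible leave the same set of plays (Chen and Micali, 2013).

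Strict deletions are conditional dominance deletions for all utilities. Extending the given sequence to a maximal one proves the claim about Strong Rationalizability.

It remains to find utilities for which conditional dominance coincides with conditional B-dominance. Sufficiently concave ones do (compare Börgers, 1993; Gafarov and Salcedo, 2015; Weinstein, 2016). Let $r_i(x)$ be the rank of $x$ counted from the bottom, let $N>|S|$, and put $u_i(x)=-N^{-r_i(x)}$.

Suppose no member of $R_i(h)$ weakly dominates $s_i$ on some nonempty $Q\subseteq R_{-i}(h)$. Give each $q\in Q$ the weight $N^{r_i(g(s_i,q))}$. A rival in $R_i(h)$ either gives the same outcomes as $s_i$ throughout $Q$, or is worse at some $q$. At that $q$ it loses at least $N-1$ in weighted utility, and at each other point it gains less than 1. So $s_i$ is a best reply to the normalized weights.

Conversely, a best reply is not weakly dominated on the support of the belief. Best replies are exactly the strategies not strictly dominated by a mixture (Pearce, 1984, Lemma 3). The two dominance notions therefore coincide.

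*Part 2.* By Lemma A.2, ICBD is a sequence of folds. Apply Lemma A.1. ∎

**Proof of Lemma 2.2.** *Part 1.* Perform the deletions inside the subgames first. No move above them has been deleted, so each subgame is still reached. A plan with a deleted continuation is dominated, or matched, by the plan that changes only this continuation. Afterwards, every plan in the upper part can be combined with all surviving continuations, and the outcome depends only on the upper part. The deletions for the upper part can therefore be carried out. For iterated admissibility, we use folds and Lemma A.1.

*Part 2.* The expression $t\vee_1(t\vee_2(\cdots(t\vee_ny)))$ equals $y$ if all agents prefer $y$ to $t$, and equals $t$ otherwise. Starting from $t=\Gamma$, apply this operation once for each $y\in K$. Each step is a weak Pareto improvement, so an efficient outcome is never changed. If some $y$ Pareto dominated the final outcome, it would have been adopted at its own step. The final outcome would then weakly Pareto dominate $y$, a contradiction. ∎

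**Proof of Proposition 1.** Given a clone partition for $(P,P')$, replace each outcome by its block. The resulting game is the same at $P$ and at $P'$. The folds performed at either profile remain folds in it. By Lemma A.1, they lead to the same block.

If $n=2$, take Nash equilibria $s$ at $P$ and $s'$ at $P'$, with outcomes $f(P)$ and $f(P')$. Then $w=g(s_1,s'_2)$ satisfies Definition 2.3. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 3.1.** Let $s$ and $s'$ be subgame perfect equilibria at $P$ and $P'$ of an implementing form. Call a subgame *marked* if $s'$ yields an element of $B$ in it. Let $\hat s$ follow $s$ inside marked subgames and $s'$ elsewhere. We show that $\hat s$ is subgame perfect at $P$.

In a subgame contained in a marked one, $\hat s$ equals $s$ and is an equilibrium. In any other subgame, $s'$ yields some $x\notin B$. Its path enters no marked subgame, so $\hat s$ also yields $x$.

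Consider a deviation by $i$ in this subgame. If $x$ is $i$'s favourite at $P$, the deviation is unprofitable. Otherwise, by (b), $i$ prefers all of $B$ to $x$ at $P'$. The deviation cannot enter a marked subgame. If it did, $i$ could follow it until the first such entry and then revert to $s_i'$, which would be profitable against $s'_{-i}$ at $P'$.

So the deviation has the same outcome $y$ against $\hat s_{-i}$ as against $s'_{-i}$, and $x\succeq_i^{P'}y$. By (b), $y\notin B$. By (a), $x\succeq_i^Py$.

The whole game is unmarked, so $\hat s$ has outcome $f(P')$. Hence $f(P)=f(P')$. ∎

The next lemma is the key to determinacy. We write
$$m(t)=(t\vee o)\wedge c,\qquad \ell(t)=(t\wedge z)\vee c.$$
Under (3.1) we have $m(a)=a$, $m(v)=c$, $\ell(a)=c$ and $\ell(v)=v$.

**Lemma A.3 (Synchronization).** *There are trees $\hat a,\hat c,\hat z,\hat v$ whose outcomes are $a,c,z,v$ whenever Ann and Bob rank $a,c,o,v,z$ as in (3.1). At every profile, their outcomes satisfy $\hat z\succeq_2\hat a$, $\hat v\succeq_1\hat z$, and at least one of*
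$$\text{(I)}\quad o\succ_1\hat v\succ_1\hat c,\qquad\qquad\text{(II)}\quad \hat a=\hat c\ \text{ and }\ \hat z\succeq_2\hat v.$$

*Proof.* Fix a profile. For $(p,q)\in\{a,c,o,v,z\}^2$, define
$$A=m(p)\wedge\ell(p),\qquad C=m(q)\wedge\ell(p),\qquad V_0=m(q)\wedge\ell(q),$$
$$Z=A\wedge z,\qquad V=Z\vee V_0.$$
Always $Z\succeq_2A$ and $V\succeq_1Z$. Call $(p,q)$ *live* if $o\succ_1V$ and $V_0\succ_1C$.

- If $(p,q)$ is live, then $(A,C,Z,V)$ satisfies (I), because $V\succeq_1V_0$.
- If $p=q$, then $A=C=V_0$. So the pair is not live, and (II) holds because $V\in\{Z,A\}$.

Now put
$$e_0=a\wedge(o\vee V)\wedge C,\qquad e_1=a\wedge V\wedge C,\qquad e_2=a\wedge(o\vee V)\wedge(C\vee V_0),$$
$$\Phi(p,q)=(e_0\vee e_1\vee e_2,\ e_1\vee e_2).$$
If $V\succeq_1o$, then $e_0=e_1$. If $C\succeq_1V_0$, then $e_0=e_2$. Thus $\Phi$ sends every pair that is not live to the diagonal. In particular, it maps the diagonal into itself. It follows that every periodic point of $\Phi$ is either live or diagonal.

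There are 25 pairs, so $\Phi^{25}(a,v)$ is periodic. Let $\hat a,\hat c,\hat z,\hat v$ be the expressions $A,C,Z,V$ evaluated at $\Phi^{25}(a,v)$. These expressions are trees that do not depend on the profile, and they satisfy (I) or (II) at every profile.

Finally, under (3.1) the pair $(a,v)$ gives
$$(A,C,V_0,Z,V)=(a,c,v,z,v),\qquad(e_0,e_1,e_2)=(a,v,v).$$
So $(a,v)$ is a fixed point of $\Phi$, which proves the first claim. ∎

**Proof of Proposition 2.** Let
$$X=((\hat a\vee W)\wedge\hat z)\vee\hat v,\qquad Y=X\wedge\hat v.$$
Let $\Gamma$ be the game form of Example 1, with outside option $o$ and the following table.

| | Left | Right |
|---|---|---|
| **Up** | $\hat a$ | $\hat c$ |
| **Down** | $X$ | $Y$ |

Fix any profile, and let $w,x,y$ be the outcomes of $W,X,Y$. Since $\hat v\succeq_1\hat z$ and $\hat z\succeq_2\hat a$, reading the definition of $X$ from the outside in gives
$$x\ne\hat v\quad\Longrightarrow\quad x=w,\quad x\succ_1\hat v,\quad x\succ_2\hat z,\quad x\succ_1\hat a. \tag{A.1}$$
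There are three cases.

*Case 1: (II) holds.* Then $x\succeq_2\hat v$ by (A.1), so $y=x$. Both rows are constant. Ann's strict deletions leave only her favourite among $o$, $\hat a$ and $x$.

*Case 2: (I) holds and $x=\hat v$.* Then $y=\hat v$, so Out strictly dominates (In, Down). After this deletion Bob faces a single row, and he deletes his worse column if the two differ. Ann then deletes her worse plan, if any. The outcome is $o\vee(\hat a\wedge\hat c)$.

*Case 3: (I) holds and $x\ne\hat v$.* By (A.1), $x\succ_1\hat a$ and $y\succeq_1\hat v\succ_1\hat c$. So Down strictly dominates Up. As in Case 2, the outcome is $o\vee(x\wedge y)=o\vee y$.

Thus $\Gamma$ is determinate, and so is $\mathsf T(W):=(\Gamma\wedge c)\vee v$.

At a profile as in the statement, (I) holds. Case 3 occurs exactly when $w\succ_1a$ and $w\succ_2z$. Then $y=v$, because $v$ is Bob's favourite. So $\Gamma$ yields $o$ and $\mathsf T(W)$ yields $v$. In Case 2, both forms yield $a$. ∎

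**Proof of Theorem 1.** Let $f$ be the rule of the determinate form $\Pi(\mathsf T(b))$. By Lemmas 2.1 and 2.2, it is efficient and FI-implementable.

Extend $P^*$ and $P^\circ$ by placing any further alternatives at the bottom in a fixed order, and by giving any further agents Bob's ranking. Then $\mathsf T(b)$ yields Bob's favourite $v$ at $P^*$, and Ann's favourite $a$ at $P^\circ$. Both are efficient, so $f(P^*)=v$ and $f(P^\circ)=a$. Lemma 3.1, with $P'=P^*$, $P=P^\circ$ and $B=\{b\}$, shows that $f$ is not SPE-implementable. ∎

**Lemma A.4 (Finding Clones).** *Let $P,P'$ be profiles. Let $\tau,\tau'$ be functions on $K$ such that $\tau(F(P))=\tau'(F(P'))$ for every tree $F$. Then $\tau=\tau'$, and $\tau$ is constant on the blocks of some clone partition for $(P,P')$.*

*Proof.* Constant trees give $\tau=\tau'$. A *context* $\pi$ is a finite, possibly empty, composition of maps $t\mapsto t\vee_ik$ with $k\in K$. Write $\pi_P$ for its evaluation at $P$. Define
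$$x\approx y\quad\Longleftrightarrow\quad \tau(\pi_P(x))=\tau(\pi_P(y))\ \text{ for every context }\pi.$$
By hypothesis, using $P'$ gives the same equivalence relation. The function $\tau$ is constant on its classes.

Suppose $x\approx y$ and $x\succ_ik\succ_iy$ at either profile. Then $x=x\vee_ik\approx y\vee_ik=k$. So the classes are intervals in all rankings.

Suppose $x\succ_i^Py$ and $y\succ_i^{P'}x$. Applying the hypothesis to the trees $\pi(x\vee_iy)$ and $\pi(y)$ gives
$$\tau(\pi_P(x))=\tau(\pi_{P'}(y))=\tau(\pi_P(y)).$$
So $x\approx y$. Hence each agent orders the classes in the same way at both profiles. ∎

**Proof of Theorem 2.** *Part 1.* We may assume that $f$ is not constant. Put $\sigma(W)=\mathsf T(W\wedge b)$. At $P\in\mathcal D$ its outcome is $\sigma_P(W(P))$, for a map $\sigma_P:K\to\{a,v\}$ with $\sigma_P(a)=v$ and $\sigma_P(v)=a$.

Let $f(P)\ne f(P')$. Then no clone partition for $(P,P')$ separates $a$ from $v$. By Lemma A.4, applied to $\sigma_P$ and $\sigma_{P'}$, there is a tree $F$ such that $\sigma(F)$ has different outcomes at $P$ and $P'$. Applying $\sigma$ once more if necessary, we obtain a determinate form $\chi_{P,P'}$ that takes values in $\{a,v\}$ on $\mathcal D$, yields $a$ at $P$, and yields $v$ at $P'$.

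For $y\in f(\mathcal D)$, let
$$\chi_y=\bigvee_{P:\,f(P)=y}\ \ \bigwedge_{P':\,f(P')\ne y}\chi_{P,P'}.$$
Ann prefers $a$ to $v$ and Bob prefers $v$ to $a$. So $\chi_y$ yields $a$ where $f=y$, and $v$ elsewhere on $\mathcal D$. Therefore $\ell(\chi_y)\wedge y$ yields $c\wedge y=y$ where $f=y$, and $v\wedge y=v$ elsewhere on $\mathcal D$. Since $f(P)\succeq_1v$, the determinate form $\bigvee_y(\ell(\chi_y)\wedge y)$ implements $f$.

*Part 2.* A clone independent rule with values in $\{a,v\}$ satisfies the hypotheses of part 1. The other implications are Lemma 2.1 and Proposition 1. ∎

### A.3 Proofs of Section 4

**Proof of Lemma 4.1.** Simultaneously, $i$ may call for $U$ and $j$ may call for $V$. If exactly one calls, a form implementing that rule is played. If both call, a form implementing $X$ is played. If neither calls, the outcome is $w$. Replace the subgames by their outcomes.

If $X(P)=U(P)$, then $j$'s decision matters only when $i$ is silent. One of $j$'s options therefore matches the other. After this fold, $i$ chooses between $U(P)$ and $V(P)\vee_jw$. The other case is symmetric. ∎

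**Proof of Theorem 3.** Necessity is Proposition 1. For sufficiency, let $\mathcal F$ be the finite set of efficient IA-implementable rules on $\mathcal D$. It is closed under every $\vee_i$, and it contains the rule of $\Pi(F)$ for every tree $F$. In particular, if $e$ is efficient at $P$, then $\Pi(e)\in\mathcal F$ selects $e$ at $P$.

*Step 1: $\mathcal F$ is closed under pointwise maximum and minimum in Ann's order.*

The maximum is $\vee$. If $n=2$, the two agents rank efficient alternatives in opposite ways, so the minimum is $\wedge$. For the rest of this step, consider the setting of part 2. We first show:

(†) *Let $U,V,X\in\mathcal F$ with $X\in\{U,V\}$ pointwise, $X(P)=U(P)$ and $X(P')=V(P')$. Then some $G\in\mathcal F$ satisfies $G\in\{U,V\}$ pointwise, $G(P)=V(P)$ and $G(P')=U(P')$.*

By efficiency, there are agents $i$ and $j$ with $V(P)\succeq_i^PU(P)$ and $U(P')\succeq_j^{P'}V(P')$. If $i=j$, take $G=U\vee_iV$. Otherwise use Lemma 4.1 with $w=d$. This proves (†).

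Next, let $\varphi$ be an efficient rule that agrees with some member of $\mathcal F$ on each set of at most two profiles. We show by induction on $|E|$ that it does so on every $E\subseteq\mathcal D$, so that $\varphi\in\mathcal F$.

Take distinct $P_1,P_2,P_3\in E$, and for $k=1,2,3$ take $F_k\in\mathcal F$ agreeing with $\varphi$ on $E\setminus\{P_k\}$. We may assume $F_k(P_k)\ne\varphi(P_k)$ for each $k$. By efficiency, some agent $l$ prefers $\varphi(P_3)$ to $F_3(P_3)$ at $P_3$.

- If $l$ also prefers $\varphi(P_k)$ to $F_k(P_k)$ at $P_k$ for some $k\in\{1,2\}$, then $F_k\vee_lF_3$ agrees with $\varphi$ on $E$.
- Otherwise $X=F_1\vee_lF_2$ equals $F_1$ at $P_1$ and $F_2$ at $P_2$. Then (†), with $U=F_1$ and $V=F_2$, gives a rule agreeing with $\varphi$ on $E$.

Finally, let $\varphi$ be Ann's minimum of $U,V\in\mathcal F$. On any two profiles it agrees with $U$, with $V$, or with the rule given by (†) for $X=U\vee V$. Hence $\varphi\in\mathcal F$.

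*Step 2: Thresholds.*

A *threshold at $P$* is a pair $\gamma=(P,e)$, where $e$ is efficient at $P\in\mathcal D$ and is not Ann's worst efficient alternative. An efficient rule $F$ *passes* $\gamma$ if $F(P)\succeq_1^Pe$. An efficient rule is determined by the thresholds it passes.

Write $\gamma\Rightarrow\delta$ if every member of $\mathcal F$ that passes $\gamma$ also passes $\delta$. This is a preorder. Call a set of thresholds *closed* if it contains $\delta$ whenever it contains some $\gamma$ with $\gamma\Rightarrow\delta$.

Every closed set is exactly the set passed by some member of $\mathcal F$. Indeed, the minimum of all members passing $\gamma$ passes exactly $\{\delta:\gamma\Rightarrow\delta\}$. Maxima give unions of such sets, and the minimum of all of $\mathcal F$ passes nothing.

It therefore suffices to show that $f$ *respects* each implication $\gamma\Rightarrow\delta$: if $f$ passes $\gamma$, it passes $\delta$. By finiteness, we need only consider equivalences and *covers*. A cover is a one-way implication such that every $\varepsilon$ with $\gamma\Rightarrow\varepsilon\Rightarrow\delta$ is equivalent to $\gamma$ or to $\delta$. Write $\gamma=(P,e)$ and $\delta=(P',e')$.

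*Step 3: $f$ respects equivalences.*

Let $\gamma\Leftrightarrow\delta$. Let $\tau(x)$ indicate whether $\Pi_P(x)\succeq_1^Pe$, and let $\tau'(x)$ indicate whether $\Pi_{P'}(x)\succeq_1^{P'}e'$. Since $\Pi(F)\in\mathcal F$ for every tree $F$, Lemma A.4 applies. Clone independence then gives $\tau(f(P))=\tau'(f(P'))$. As $f$ is efficient, this says that $f$ passes $\gamma$ if and only if it passes $\delta$.

*Step 4: $f$ respects covers.*

Let $\gamma\Rightarrow\delta$ be a cover. Suppose first that some profile carries both a threshold equivalent to $\gamma$ and one equivalent to $\delta$. The former is higher in Ann's order, since $\delta\not\Rightarrow\gamma$. By Step 3, $f$ respects the implication.

Now suppose that no profile carries both. Let $F^+,F^0,F^-\in\mathcal F$ pass exactly the closed sets
$$\{\varepsilon:\gamma\Rightarrow\varepsilon\},\qquad\{\varepsilon:\gamma\Rightarrow\varepsilon,\ \varepsilon\not\Rightarrow\gamma\},\qquad\{\varepsilon:\gamma\Rightarrow\varepsilon,\ \varepsilon\not\Rightarrow\delta\}.$$
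The first two sets differ by the equivalence class of $\gamma$. Because we have a cover, the last two differ by the class of $\delta$. These classes occur at disjoint sets of profiles. Therefore
$$F^0\in\{F^+,F^-\}\text{ pointwise},\qquad F^0(P)=F^-(P),\qquad F^0(P')=F^+(P').$$
Also, $F^+$ passes both $\gamma$ and $\delta$, and $F^-$ passes neither.

Suppose that $f$ passes $\gamma$ but not $\delta$. We construct $G\in\mathcal F$ with $G(P)=F^+(P)$ and $G(P')=F^-(P')$. This contradicts $\gamma\Rightarrow\delta$. In the setting of part 2, such a $G$ is given by (†).

In the setting of part 1, note two facts.

- $F^+(P)=e$, because $F^+$ is the least member of $\mathcal F$ passing $\gamma$. Since $f(P)\succeq_1^Pe$, efficiency gives $F^+(P)\succeq_2^Pf(P)$.
- $F^-$ passes every threshold $(P',e'')$ below $\delta$. Such a threshold is implied by $\gamma$, and the rule $\Pi(e'')$ shows that it does not imply $\delta$. Hence $F^-(P')\succeq_1^{P'}f(P')$.

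The intersection property now gives $w$ with $F^+(P)\succeq_2^Pw$ and $F^-(P')\succeq_1^{P'}w$. Apply Lemma 4.1 with $(U,V,X)=(F^+,F^-,F^0)$, $i=2$ and $j=1$. The resulting rule takes the values
$$F^-\vee(F^+\wedge w)=F^+\ \text{ at }P,\qquad F^+\wedge(F^-\vee w)=F^-\ \text{ at }P'.$$
Applying $\Pi$ gives the required $G$. ∎

### A.4 Proofs of Section 5

**Lemma A.5.** *Fix a profile with ICBD sequence $(R^k)$, an agent $j$ with any Bernoulli utility representing her ranking, and a nonempty $Y\subseteq R^k_{-j}$. At each of her information sets $h$, let her belief be uniform on the first nonempty set among*
$$Y\cap S_{-j}(h),\quad R^k_{-j}(h),\quad\dots,\quad R^0_{-j}(h).$$
*A plan that is optimal at each of her information sets that it allows belongs to $R_j^{k+1}$. Such a plan is obtained by working backwards through her information sets and choosing any optimal action at each.*

*Proof.* Let $l\le k$ and $R^l_{-j}(h)\ne\emptyset$. The support of the belief at $h$ lies in $R^l_{-j}(h)$, and an optimal plan is not weakly dominated on that support. So the plan survives each round up to $k+1$. The beliefs obey Bayes' rule whenever it applies, so the last claim is dynamic programming under perfect recall. ∎

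**Proof of Proposition 3.** Fix an implementing form. Call an information set of $i$, or an action at it, *doomed* if every play through it ends in $d$.

At $P$, a doomed action gives $i$ her worst outcome. If it is optimal, then so is every action at that information set. By Lemma A.5 with $k$ large, some plan $s_i$ survives ICBD at $P$ and takes doomed actions only at doomed information sets.

*The plan $s_i$ allows only the outcomes $v$ and $d$.* Suppose $g(s_i,s_{-i})\notin\{v,d\}$. Using Lemma A.2, replace the other agents' strategies one at a time and round by round, until they all survive at $P$. Each replacement weakly benefits the agent concerned, so the outcome stays outside $\{v,d\}$. This contradicts $f(P)=v$.

Let $\mathcal Z$ be the set of plays that are allowed by $s_i$ and end in $v$. It is nonempty, since $s_i$ survives at $P$.

*Every non-doomed information set $h$ of $i$ allowed by $s_i$ lies on a play in $\mathcal Z$.* Among such information sets that equal or follow $h$, take a last one, $h'$. Some play through the action $s_i(h')$ does not end in $d$. By the choice of $h'$, agent $i$ does not move again on that play. By perfect recall, the play passes through $h$ and is allowed by $s_i$. So it ends in $v$.

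Now let $(R^k)$ be the ICBD sequence at $P'$. We show by induction that $s_i\in R_i^k$, and that every play in $\mathcal Z$ is induced by $s_i$ together with some element of $R^k_{-i}$. This is clear for $k=0$. Assume it for $k$.

For agent $i$, apply Lemma A.5 with $Y=\{s_{-i}\in R^k_{-i}:g(s_i,s_{-i})=v\}$. At every non-doomed information set that $s_i$ allows, she believes that $s_i$ gives her favourite outcome $v$. At doomed ones, all plans are optimal. So $s_i\in R_i^{k+1}$.

Next, take a play in $\mathcal Z$, induced by $s=(s_i,s_{-i})\in R^k$. For each $j\ne i$, apply Lemma A.5 with $Y=\{s_{-j}\}$. Against $s_{-j}$, agent $j$ can obtain only $v$ or $d$, so following the play is optimal. Thus some plan in $R_j^{k+1}$ follows it. These plans and $s_i$ together induce the play, which completes the induction.

Hence $v$ survives at $P'$, and $f(P')=v$. ∎

**Proof of Theorem 4.** The inclusions follow from Lemmas 2.1 and 2.2. A tree implements its rule in subgame perfect equilibrium, so Theorem 1 makes the first inclusion strict.

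For the second, take distinct alternatives $u,v,w,d$ and the trees
$$U=w\wedge u,\qquad V=v\wedge u,\qquad X=(v\vee w)\wedge u.$$
At every profile, $X\in\{U,V\}$. Apply Lemma 4.1 with $i=2$, $j=1$ and default outcome $d$, and then apply $\Pi$. This gives an efficient IA-implementable rule $f$.

Let $P$ be a profile at which Bob ranks $v\succ u\succ w\succ\cdots\succ d$ and everybody else ranks $u\succ\cdots\succ w\succ v\succ d$. Let $P'$ differ only in that Ann swaps $w$ and $v$. At both profiles, $U=u$ and $V=v$, and these alternatives are efficient.

At $P$ we have $X=U$, so $f(P)=u\wedge(v\vee d)=v$. At $P'$ we have $X=V$, so $f(P')=v\vee(u\wedge d)=u$. By Proposition 3 with $i=2$, the rule $f$ is not FI-implementable. ∎

## References

Abreu, D. and H. Matsushima (1994). Exact implementation. *J. Econ. Theory* 64.

Abreu, D. and A. Sen (1990). Subgame perfect implementation: a necessary and almost sufficient condition. *J. Econ. Theory* 50.

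Baker, K. and A. Pixley (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143.

Battigalli, P. (1997). On rationalizability in extensive games. *J. Econ. Theory* 74.

Birkhoff, G. (1937). Rings of sets. *Duke Math. J.* 3.

Börgers, T. (1993). Pure strategy dominance. *Econometrica* 61.

Chen, J. and S. Micali (2013). The order independence of iterated dominance in extensive games. *Theor. Econ.* 8.

Dutta, B. and A. Sen (1991). A necessary and sufficient condition for two-person Nash implementation. *Rev. Econ. Stud.* 58.

Farquharson, R. (1969). *Theory of Voting*. Yale University Press.

Gafarov, B. and B. Salcedo (2015). Ordinal dominance and risk aversion. *Econ. Theory Bull.* 3.

Glazer, J. and C.-T. A. Ma (1989). Efficient allocation of a "prize": King Solomon's dilemma. *Games Econ. Behav.* 1.

Guarino, P. (2023). Revealing sequential rationality and forward induction. arXiv preprint.

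Gurvich, V. (2017). Generalizing Gale's theorem on backward induction and domination of strategies. arXiv:1711.11353.

Herrero, M. and S. Srivastava (1992). Implementation via backward induction. *J. Econ. Theory* 56.

Hobby, D. and R. McKenzie (1988). *The Structure of Finite Algebras*. American Mathematical Society.

Horan, S. (2013). Implementation of majority voting rules. Working paper.

Kohlberg, E. and J.-F. Mertens (1986). On the strategic stability of equilibria. *Econometrica* 54.

Laffond, G., J. Lainé and J.-F. Laslier (1996). Composition-consistent tournament solutions and social choice functions. *Soc. Choice Welf.* 13.

Marx, L. and J. Swinkels (1997). Order independence for iterated weak dominance. *Games Econ. Behav.* 18.

Moore, J. (1992). Implementation, contracts, and renegotiation in environments with complete information. In *Advances in Economic Theory: Sixth World Congress*. Cambridge University Press.

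Moore, J. and R. Repullo (1988). Subgame perfect implementation. *Econometrica* 56.

Moore, J. and R. Repullo (1990). Nash implementation: a full characterization. *Econometrica* 58.

Moulin, H. (1979). Dominance solvable voting schemes. *Econometrica* 47.

Müller, C. (2016). Robust virtual implementation under common strong belief in rationality. *J. Econ. Theory* 162.

Pearce, D. (1984). Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52.

Perry, M. and P. Reny (1999). A general solution to King Solomon's dilemma. *Games Econ. Behav.* 26.

Shimoji, M. and J. Watson (1998). Conditional dominance, rationalizability, and game forms. *J. Econ. Theory* 83.

Srivastava, S. and M. Trick (1996). Sophisticated voting rules: the case of two tournaments. *Soc. Choice Welf.* 13.

Tideman, T. N. (1987). Independence of clones as a criterion for voting rules. *Soc. Choice Welf.* 4.

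Weinstein, J. (2016). The effect of changes in risk attitude on strategic behavior. *Econometrica* 84.
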